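# Saddlepoint error per sphere for attractive Fisher–Bingham distributions on products of arbitrarily many spheres

Claude

*Autonomous unpublished manuscript*

## Summary

Kume et al. (2013) approximated the normalizing constant of a Fisher–Bingham distribution on a product of $p$ unit spheres in $\mathbb R^d$ by a $p$-variate saddlepoint method. We ask whether its error remains under control when both $p$ and the strength of dependence are unrestricted. We show that it does for attractive models, whose exponent is a nonnegative combination of inner products between the components and with one fixed direction. For every such model with $d\ge2$, the first-order approximation gives the logarithm of the normalizing constant to within $2(p+1)$. Moreover, the error per sphere is at most an absolute constant times $d^{-1/40}$, uniformly over the number of spheres, the interaction graph and the parameter values. This also establishes the first correction to the spherical limit of the free energy of the ferromagnetic spin $O(d)$ model, uniformly over graphs and temperatures. If couplings of both signs are allowed, the error is unbounded once $p\ge(d+1)(d+2)/2$.

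*Some key words:* Directional data; Hadamard product; Markov random field; Normalizing constant; Spherical model; Stein kernel.

## 1. Introduction

Let $\mathcal S_{d-1}$ be the unit sphere in $\mathbb R^d$, with $d\ge2$. Consider the density on $\mathcal S_{d-1}^p$ given by

$$
\mathcal C(\kappa,J)^{-1}\exp\Big(\sum_{i=1}^p\kappa_i\,\mu^{\mathrm T}x_i+\sum_{i<j}J_{ij}\,x_i^{\mathrm T}x_j\Big),\tag{1}
$$

where $\mu$ is a unit vector, $\kappa\in\mathbb R^p$, and $J$ is symmetric with zero diagonal. This is a multicomponent Fisher–Bingham density whose full conditional distributions are von Mises–Fisher. We call it *attractive* if all the $\kappa_i$ and $J_{ij}$ are nonnegative. Attractive models describe directions attached to the vertices of a graph, with neighbours tending to agree.

The first-order saddlepoint approximation of Kume et al. (2013, formula (13)), which extends that of Kume & Wood (2005), takes the following form for (1). Let $\Lambda$ be the unique diagonal matrix such that $\Sigma=(\Lambda-J)^{-1}$ is positive definite and, with $\nu=\Sigma\kappa$,

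$$
d\,\Sigma_{ii}+\nu_i^2=1\qquad(i=1,\dots,p).
$$

Write $\circ$ for the entrywise product and put $K''=2d\,\Sigma\circ\Sigma+4\,\Sigma\circ\nu\nu^{\mathrm T}$. Then

$$
\hat{\mathcal C}(\kappa,J)=2^p(2\pi)^{p(d-1)/2}\,\frac{(\det\Sigma)^{d/2}}{(\det K'')^{1/2}}\exp\Big(\frac{\kappa^{\mathrm T}\nu+\operatorname{tr}\Lambda}{2}\Big).\tag{2}
$$

Kume et al. (2013) found the limiting relative error for fixed $p$ and $d$, near the uniform distribution and along certain rays of increasing concentration. At the uniform distribution each sphere contributes about $1/(6d)$ to the logarithmic error. Our question is whether dependence can make these contributions reinforce one another, or whether the error per sphere stays small in an arbitrarily large, strongly coupled system.

Approximation (2) concerns a sum of $d$ independent vectors in $\mathbb R^p$. General results on high-dimensional saddlepoint approximations, such as those of Tang & Reid (2021), require the dimension to be small relative to the number of summands. Here $p$ may exceed $d$ by any amount.

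The closest earlier work is in statistical mechanics, where the attractive case of (1) is the ferromagnetic spin $O(d)$ model. The term of order $d$ in its free energy per site is given by the spherical model (Stanley, 1968; Kac & Thompson, 1971). See Knops (1973) for inhomogeneous couplings and Aru & Korzhenkova (2024) for a recent account. The determinant of $K''$ supplies the next term, which is familiar from formal expansions (Campostrini & Rossi, 1993). Kupiainen (1980) proved that the expansion in $1/d$ is asymptotic to all orders on the cubic lattice, above the critical temperature of the spherical model. Giuliani & Ott (2025) justify a different expansion, in the temperature at fixed $d$, on lattices of dimension at least three.

The purpose of this paper is to prove that (2), including its determinant, is accurate to $o(1)$ per sphere as $d\to\infty$, uniformly over all attractive models. No lattice structure, spectral gap or bound on the couplings is assumed. We know of no earlier result at this order with such uniformity. Section 2 reduces the problem to one about a correlation matrix, §3 states the results, and the Appendix contains the proofs.

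## 2. Representation of the relative error

Let $G$ be a positive-definite $n\times n$ correlation matrix. Let $X$ be an $n\times d$ matrix with independent $\mathcal N_n(0,G)$ columns and with rows $x_1,\dots,x_n$. The vector $(|x_1|^2,\dots,|x_n|^2)$ has mean $d1_n$ and covariance matrix $2d\,G\circ G$. Denote its density by $g_G$ and define

$$
R(G)=\log g_G(d1_n)+\tfrac12\log\det(4\pi d\,G\circ G).\tag{3}
$$

Thus $R(G)$ compares the density at the mean with its normal approximation. We call $G$ *attractive* if the off-diagonal entries of $G^{-1}$ are nonpositive.

Let $s_d=\log\{\Gamma(d/2)/\hat\Gamma(d/2)\}$, where $\hat\Gamma(x)=(2\pi)^{1/2}x^{x-1/2}e^{-x}$. Then $0<s_d<1/(6d)$ and $s_d\sim1/(6d)$.

**Proposition 1.** *For any $\kappa$ and $J$, define the correlation matrix of order $p+1$*

$$
G=\begin{pmatrix}1&\nu^{\mathrm T}\\ \nu&d\Sigma+\nu\nu^{\mathrm T}\end{pmatrix}.
$$

*Then $\log\{\mathcal C(\kappa,J)/\hat{\mathcal C}(\kappa,J)\}=R(G)+s_d$, and $G$ is attractive if and only if (1) is attractive. When $\kappa=0$, the logarithmic ratio also equals $R(d\Sigma)$.*

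We therefore need a local limit theorem with error $o(n)$ on the logarithmic scale, valid for all $n$. The obstacle is that $G$ may have eigenvalues arbitrarily close to zero and others of order $n$.

The proofs split the normal field into a short-range part and a long-range part, as is usual in statistical mechanics. Attractiveness forces the direction of the long-range part to vary slowly across the graph, on average. The upper bound on $R(G)$ then follows by Fourier inversion conditional on that part. For the lower bound we divide the $d$ coordinates into blocks and couple the blocks so that the fluctuations in their squared lengths nearly cancel.

## 3. Theoretical results

### 3·1. *Error bounds*

The first bound has explicit constants and includes products of circles and of ordinary spheres.

**Proposition 2.** *For all $d\ge2$, all $p\ge1$ and every attractive model (1),*

$$
-2(p+1)\le\log\frac{\mathcal C(\kappa,J)}{\hat{\mathcal C}(\kappa,J)}\le\tfrac35(p+1).
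$$

The main result is that the error per sphere vanishes uniformly as $d$ increases.

**Proposition 3.** *There is an absolute constant $C$ such that, for all $d\ge2$, all $p\ge1$ and every attractive model (1),*

$$
\Big|\log\frac{\mathcal C(\kappa,J)}{\hat{\mathcal C}(\kappa,J)}\Big|\le C\,p\,d^{-1/40}.
$$

At the uniform distribution the left-hand side equals $ps_d$, so the linear dependence on $p$ cannot be improved. Nor can the sign condition simply be dropped.

**Proposition 4.** *Let $d\ge2$ and $p\ge(d+1)(d+2)/2$. If the $J_{ij}$ may have either sign, then $\hat{\mathcal C}(0,J)/\mathcal C(0,J)$ is unbounded.*

### 3·2. *Consequences and scope*

Suppose that (2) is used in place of the true constant to fit any family of attractive models. By Proposition 3, a maximizer of the approximate likelihood has true loglikelihood within $2Cd^{-1/40}$ of the supremum, per sphere and per observation. No compactness of the parameter set is needed.

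Both $\mathcal C$ and $\hat{\mathcal C}$ are unchanged if each $x_i$ is transformed by its own orthogonal matrix. The bounds therefore also cover the models obtained in this way, whose components may have different mean directions.

For the spin model, take $\kappa=0$ and $J=dJ^0$, where $J^0$ has nonnegative entries. Then $G=d\Sigma$ does not depend on $d$, and Proposition 3 gives

$$
\log\frac{\mathcal C(0,dJ^0)}{\mathcal C(0,0)}=\frac d2\big\{\operatorname{tr}(J^0G)+\log\det G\big\}-\frac12\log\det(G\circ G)+O(p\,d^{-1/40}).\tag{4}
$$

The first term is the spherical limit. The implied constant is absolute, so (4) holds uniformly through any phase transition. The second term is needed for this accuracy. For example, a chain with $G_{ij}=\alpha^{|i-j|}$ and $0<\alpha<1$ has $\log\det(G\circ G)=(p-1)\log(1-\alpha^4)$.

We have not optimized the exponent $1/40$, and Proposition 3 is not intended as a numerical error bound. The worst-case error per sphere lies between constant multiples of $d^{-1}$ and $d^{-1/40}$, and its exact order remains open. The results do not cover anisotropic couplings or the second-order approximations of Kume et al. (2013).

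## Appendix

### A·1. *Notation and two lemmas*

Throughout, $C$ denotes absolute constants, $\preceq$ is the positive-semidefinite order, $H=G^{-1}$ and $K=G\circ G$. We use three standard facts: entrywise multiplication by a positive-semidefinite matrix preserves $\preceq$; $\det G\le\det K\le1$; and a positive-definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

For matrices with $n$ rows, put $\langle X,X'\rangle_A=\operatorname{tr}(X^{\mathrm T}AX')$ and $\|X\|_A^2=\langle X,X\rangle_A$. For $u\in\mathbb R^n$, the matrix $uX$ has rows $u_ix_i$.

Let $\mathrm d\omega$ be the uniform probability measure on $\mathcal S_{d-1}^n$. In polar coordinates,

$$
g_G(r)=\frac{\prod_i r_i^{d/2-1}}{\{2^{d/2}\Gamma(d/2)\}^n(\det G)^{d/2}}\int\exp\Big\{-\frac12\sum_{i,j}H_{ij}(r_ir_j)^{1/2}\omega_i^{\mathrm T}\omega_j\Big\}\mathrm d\omega.\tag{A1}
$$

For attractive $G$, put

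$$
w_{ij}=-H_{ij}\ \ (i\ne j),\qquad \sigma_{ij}^2=2(1-G_{ij}),\qquad e_i=\tfrac12\sum_{j\ne i}w_{ij}\sigma_{ij}^2,
$$

and define the symmetric matrix $D$ by $\|u\|_D^2=\sum_iu_i^2+\sum_{i<j}w_{ij}(u_i-u_j)^2$.

**Lemma A1.** *Let $G$ be attractive.*

(a) *$H=D-\operatorname{diag}(e)$. Hence $H\preceq D$, $\operatorname{diag}(e)\preceq D$, $\sum_ie_i\le n$ and $\operatorname{tr}(DG)\le2n$.*

(b) *$H\circ G\preceq D$, $D\circ G\preceq2D$ and $\frac12D^{-1}\preceq D^{-1}\circ G\preceq6D^{-1}$.*

(c) *If $m$ has nonnegative entries and $(c_{ij})$ is a correlation matrix, then*

$$
\sum_{i,j}H_{ij}m_im_jc_{ij}=m^{\mathrm T}Hm+\sum_{i\ne j}w_{ij}m_im_j(1-c_{ij}),
$$

*and both terms are nonnegative. Replacing $c_{ij}$ by $c_{ij}^2$ at most doubles the sum. In particular $\operatorname{tr}(HK)\le2n$, and so $\operatorname{tr}(DK)\le3n$.*

*Proof.* The equation $(HG)_{ii}=1$ gives $H_{ii}=1+\sum_{j\ne i}w_{ij}G_{ij}$, which is the identity in (a). The rest of (a) follows from $H\succ0$ and $1_n^{\mathrm T}H1_n=n-\sum_ie_i$.

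The matrix $D-H\circ G$ is a graph Laplacian with nonnegative weights $w_{ij}(1-G_{ij})$, and $D\circ G=H\circ G+\operatorname{diag}(e)$. This gives the first two claims in (b). Next,

$$
\begin{pmatrix}D&I\\I&D^{-1}\end{pmatrix}\circ\begin{pmatrix}G&G\\G&G\end{pmatrix}\succeq0,
$$

so $D^{-1}\circ G\succeq(D\circ G)^{-1}\succeq\frac12D^{-1}$.

For the last claim in (b), choose unit vectors $a_i$ with $a_i^{\mathrm T}a_j=G_{ij}$. For vectors $f_1,\dots,f_n$, put $(Tf)_i=a_i^{\mathrm T}f_i$. Since $|(Tf)_i-(Tf)_j|\le|f_i-f_j|+\sigma_{ij}|f_j|$,

$$
\|Tf\|_D^2\le2\|f\|_D^2+4\sum_je_j|f_j|^2\le6\|f\|_D^2.
$$

Taking adjoints gives $D^{-1}\circ G=T(D^{-1}\otimes I)T^{\mathrm T}\preceq6D^{-1}$.

Part (c) follows by expansion and from $1-c^2\le2(1-c)$. ∎

For a random $n\times d$ matrix $X$ with a density, let $\operatorname{KL}(X)$ be its relative entropy with respect to independent $\mathcal N_n(0,G)$ columns. Put

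$$
r_i=|x_i|^2,\qquad S=(2d)^{-1/2}(r-d1_n),\qquad \zeta_i=(d/r_i)^{1/2}-1.
$$

The rows of $X+\zeta X$ have squared length $d$. The cost of this rescaling is

$$
\mathcal L(X)=E\Big\{\tfrac12\|X+\zeta X\|_H^2-\tfrac12\|X\|_H^2-(d-2)\sum_i\log(1+\zeta_i)\Big\}.
$$

**Lemma A2.** *For any positive-definite $\Omega$, whenever the terms on the right are finite,*

$$
R(G)\ge\tfrac12\log\det(K\Omega^{-1})-\operatorname{KL}(X)-\tfrac12E\|S\|_{\Omega^{-1}}^2-\mathcal L(X).
$$

*Proof.* Let $f(r,\omega)$ and $\gamma(r,\omega)$ be the densities of $X$ and of the normal law in polar coordinates. Let $\phi$ be the density of $\mathcal N_n(d1_n,2d\Omega)$. Then

$$
g_G(d1_n)=\int\gamma(d1_n,\omega)\,\mathrm d\omega\ge E\Big\{\frac{\gamma(d1_n,\omega)}{\gamma(r,\omega)}\,\frac{\gamma(r,\omega)}{f(r,\omega)}\,\phi(r)\Big\}.
$$

Take logarithms and apply Jensen's inequality. ∎

### A·2. *Proofs of Propositions 1 and 4*

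*Proof of Proposition 1.* Let $g_*$ be the density at $1_p$ of the squared lengths of the $p$ components of a $\mathcal N(\nu\otimes\mu,\Sigma\otimes I_d)$ vector. Polar coordinates give

$$
\mathcal C=2^p(2\pi)^{pd/2}(\det\Sigma)^{d/2}\exp\{(\kappa^{\mathrm T}\nu+\operatorname{tr}\Lambda)/2\}\,g_*,
$$

as in Kume et al. (2013, Proposition 1). Hence $\mathcal C/\hat{\mathcal C}=\det(2\pi K'')^{1/2}g_*$.

Index $G$ by $0,\dots,p$. Given $x_0=d^{1/2}\mu$, the vector $d^{-1/2}(x_1,\dots,x_p)$ has the normal law just described. The $\chi_d^2$ density at $d$ is $(4\pi d)^{-1/2}e^{-s_d}$. By rotational invariance,

$$
g_G(d1_{p+1})=(4\pi d)^{-1/2}e^{-s_d}d^{-p}g_*.
$$

Taking a Schur complement gives $\det(G\circ G)=\det(dK''/2)$, and the identity follows.

The off-diagonal entries of $G^{-1}$ are $-\kappa_i/d$ and $-J_{ij}/d$, which proves the claim about attractiveness. If $\kappa=0$, then $x_0$ is independent of the other rows and $R(G)=R(d\Sigma)-s_d$. ∎

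*Proof of Proposition 4.* Every positive-definite $p\times p$ correlation matrix $G$ equals $d\Sigma$ for the couplings $J_{ij}=-dH_{ij}$ $(i\neq j)$. Choose unit vectors $a_1,\dots,a_p\in\mathbb R^{d+1}$ such that the $a_ia_i^{\mathrm T}$ span the symmetric matrices, and let $A$ have these rows. Take $G=(1-t)AA^{\mathrm T}+tI$. Then $H\succeq\Pi/t$, where $\Pi$ projects onto the orthogonal complement of the range of $A$.

Let $\omega$ be a $p\times d$ matrix with unit rows. If $\Pi\omega=0$, then $\omega=AB$ with $a_i^{\mathrm T}BB^{\mathrm T}a_i=1$ for every $i$. This forces $BB^{\mathrm T}=I_{d+1}$, which is impossible because $B$ has only $d$ columns. By compactness, $\|\omega\|_\Pi^2\ge c>0$.

Now (A1) gives $g_G(d1_p)=O(t^{-pd/2}e^{-dc/(2t)})$. Since $\det K\le1$, we have $R(G)\to-\infty$ as $t\to0$. ∎

### A·3. *Proof of Proposition 2*

We bound $R(G)$ for attractive $G$ of order $n=p+1$.

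*Upper bound.* Let $\Phi(h)$ be the average of $\exp(h\mu^{\mathrm T}\omega)$ over $\mathcal S_{d-1}$, and let $u=\Phi'/\Phi$. Bessel's equation gives $u'=1-u^2-(d-1)u/h$, and $u'\ge0$ because it is a variance. Hence $u(h)\le h/\lambda(h)$, where $\lambda(h)$ is the positive root of $\lambda^2-(d-1)\lambda=h^2$. This is a bound of Amos (1974). It implies

$$
2\log\Phi(h)\le\min_{\lambda>0}\Big\{\frac{h^2}\lambda+\lambda-(d-1)-(d-1)\log\frac\lambda{d-1}\Big\},
$$

since the minimum vanishes at $h=0$ and has derivative $2h/\lambda(h)$.

If $x\sim\mathcal N_d(a,vI)$, the density of $|x|^2$ at $d$ is

$$
(4\pi d)^{-1/2}e^{-s_d+d/2}v^{-d/2}e^{-(d+|a|^2)/(2v)}\Phi(d^{1/2}|a|/v).
$$

The choice $\lambda=d/v$ bounds this by $(4\pi dv)^{-1/2}e^{-s_d+1/(2d)}$, for every $a$. Apply this bound to the conditional laws of $x_n,x_{n-1},\dots,x_1$ in turn. The conditional variances have product $\det G$, so

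$$
R(G)+ns_d\le\frac n{2d}+\frac12\log\det(HK)\le\frac n{2d}+\frac n2\log2<\frac{3n}5.
$$

The second inequality uses Lemma A1(c) and the arithmetic–geometric mean inequality.

*Lower bound for $d\ge3$.* In Lemma A2 take $X$ normal and $\Omega=K$. Rounded normal vectors were also used as trial distributions by Risteski & Li (2016).

For standard normal vectors $v,v'$ with correlation $c$, expansion in Hermite polynomials gives $E|f(v)-f(v')|^2\le2(1-c)E|\nabla f(v)|^2$. For $f(v)=v/|v|$, the last expectation is $(d-1)/(d-2)$. Hence

$$
\tfrac12E\big(\|X+\zeta X\|_H^2-\|X\|_H^2\big)\le\frac d{2(d-2)}\sum_ie_i.
$$

Also $E\log(d/r_i)\ge1/d$, because $\Gamma'(x)/\Gamma(x)\le\log x-1/(2x)$. Therefore

$$
R(G)\ge-\frac nd-\frac{nd}{2(d-2)}>-2n.
$$

*Lower bound for $d=2$.* Write $\omega_i=(\cos\theta_i,\sin\theta_i)$ with $|\theta_i|\le\pi$. Then

$$
\sum_{i,j}H_{ij}\omega_i^{\mathrm T}\omega_j\le n-\sum_ie_i+\|\theta\|_D^2.
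$$

For a centred normal vector, the probability of a symmetric box is at least the product of the marginal probabilities (Šidák, 1967). Since $D\succeq I$, the law $\mathcal N_n(0,D^{-1}/2)$ gives $[-\pi,\pi]^n$ probability at least $0.99^n$. Thus (A1) yields

$$
g_G(2\,1_n)\ge\Big(\frac{0.99}{4e\pi^{1/2}}\Big)^n\frac{\exp(\sum_ie_i)}{\det G\,(\det D)^{1/2}}.
$$

Now $\log\det(DG)\le\operatorname{tr}(DG)-n=\sum_ie_i$ and $\det K\ge\det G$. It follows that $R(G)\ge-n(1+\frac12\log2-\log0.99)>-2n$. ∎

### A·4. *Proof of Proposition 3: upper bound*

Put $\varepsilon=d^{-1/40}$. By Propositions 1 and 2, it suffices to prove $|R(G)|\le Cn\varepsilon$ for attractive $G$ when $d$ exceeds an absolute constant. In this subsection,

$$
t=\varepsilon^2,\qquad\delta_1=\varepsilon^6,\qquad\delta=\varepsilon^{17},\qquad b=\varepsilon^{-18}.
$$

*Step 1: removing small eigenvalues.* For $0<s\le1/2$, let $G_s=(1-s)G+sI$. Its inverse is $s^{-1}[I-\{I+sH/(1-s)\}^{-1}]$, so $G_s$ is attractive. In the rest of this step $H$, $K$, $w$ and $e$ refer to $G_s$.

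Let $E_*$ denote expectation under the density proportional to $\exp(-d\|\omega\|_H^2/2)$ on $\mathcal S_{d-1}^n$. Put $h_i=\sum_jH_{ij}\omega_j$ and $\ell_i=\omega_i^{\mathrm T}h_i$. Differentiating (3) and (A1) gives

$$
2(1-s)\frac{\mathrm d}{\mathrm ds}R(G_s)=d\sum_iE_*(|h_i|^2-\ell_i-H_{ii}+1)+2\operatorname{tr}K^{-1}-2n.
$$

Integration by parts on the $i$th sphere gives $d\,E_*(|h_i|^2-\ell_i^2)=(d-1)(H_{ii}-E_*\ell_i)$. Hence, with $v_i=H_{ii}+1-2(K^{-1})_{ii}$,

$$
2(1-s)\frac{\mathrm d}{\mathrm ds}R(G_s)=\sum_i\big[E_*\{d(\ell_i-1)^2+\ell_i-1\}-v_i\big]\ge-\frac n{4d}-\sum_iv_i.
$$

For $z\sim\mathcal N_n(0,G_s)$, the variable $z_i(Hz)_i$ has variance $H_{ii}+1$. Its covariance with $z_j^2$ is $2$ if $j=i$ and zero otherwise. Thus $v_i$ is its residual variance after linear regression on $z_1^2,\dots,z_n^2$; compare Styan (1973).

Up to a linear combination of these squares, $z_i(Hz)_i$ equals $\frac12\sum_{j\neq i}w_{ij}(z_i-z_j)^2$. This is a nonnegative quadratic form with mean $e_i$, so $v_i\le2e_i^2$. Also $v_i\le H_{ii}+1\le2/s$. Taking the geometric mean gives $v_i\le2e_is^{-1/2}$, and integration yields

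$$
R(G)\le R(G_t)+6nt^{1/2}.
$$

We may therefore assume from now on that $G\succeq tI$.

*Step 2: smoothing.* Let $k$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance and its Fourier transform vanishes outside $[-1,1]$. Put $k_b(x)=k(x/b)/b$, so that $k_b\le1$.

Let $r_i-d'$ be independent with density $k_b$ conditioned on $[-d^{1/2},d^{1/2}]$. Choose $d'$ so that $E(r_i^{1/2})=d^{1/2}$. Then

$$
0\le d'-d=\operatorname{var}(r_i^{1/2})\le Cb^2/d,\qquad E\log(r_i/d)\ge-Cb^2/d^2.
$$

By (A1) and Jensen's inequality,

$$
\log\frac{g_G(r)}{g_G(d1_n)}\ge\Big(\frac d2-1\Big)\sum_i\log\frac{r_i}d-\frac12\sum_{i,j}H_{ij}\{(r_ir_j)^{1/2}-d\}E_*(\omega_i^{\mathrm T}\omega_j).
$$

The terms with $i\ne j$ have mean zero, and $H_{ii}\le1/t$. Hence $\log g_G(d1_n)\le\log Eg_G(r)+Cnb^2/(td)$. The interval on which we conditioned has $k_b$-probability at least $1-Cb^2/d$. Therefore

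$$
g_G(d1_n)\le e^{Cn\varepsilon}E\Big\{1_{\mathcal A}\prod_ik_b(|x_i|^2-d')\Big\},\tag{A2}
$$

where $X$ has independent $\mathcal N_n(0,G)$ columns and $\mathcal A=\{\max_i\big||x_i|^2-d\big|\le2d^{1/2}\}$.

*Step 3: controlling the long-range part.* Put $U=(H+\delta I)^{-1}$ and $V=G-U$. Write $X=\Xi+Y$, where $\Xi$ and $Y$ are independent, with independent $\mathcal N_n(0,U)$ and $\mathcal N_n(0,V)$ columns respectively, and with rows $\xi_i$ and $y_i$. Let $W=YY^{\mathrm T}/d$, $m_i=V_{ii}^{1/2}$ and $\bar m_i=W_{ii}^{1/2}$. Define the event

$$
\mathcal B=\{\operatorname{tr}(HW)\le4\delta n,\ |\bar m-m|^2\le\varepsilon^{10}n\},
$$

which depends only on $Y$. We claim that

$$
\operatorname{pr}(\mathcal A\setminus\mathcal B)\le\varepsilon\det(4\pi dK)^{-1/2}.\tag{A3}
$$

The matrix $HV=\delta U$ has eigenvalues in $(0,1]$ and trace at most $\delta n$. So $E\exp\{d\operatorname{tr}(HW)/4\}\le e^{\delta dn/2}$, and the first condition in $\mathcal B$ fails with probability at most $e^{-\delta dn/2}$.

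For the second condition, put $\alpha_i=\xi_i^{\mathrm T}y_i/|y_i|$ and $\beta_i=|\xi_i|^2-dU_{ii}$. Then

$$
(|y_i|+\alpha_i)^2-dm_i^2=|x_i|^2-d-\beta_i+\alpha_i^2.
$$

Since $(a-a')^2\le|a^2-a'^2|$ for $a,a'\ge0$, on $\mathcal A$ we have

$$
d(\bar m_i-m_i)^2\le4\alpha_i^2+2|\beta_i|+4d^{1/2}.
$$

Failure of the second condition on $\mathcal A$ therefore requires $|\alpha|^2>\varepsilon^{10}dn/16$ or $\sum_i|\beta_i|>\varepsilon^{10}dn/8$.

Given $Y$, the vector $\alpha$ is centred normal with covariance matrix at most $I/\delta$. The first possibility thus has probability at most $2^{n/2}\exp(-\delta\varepsilon^{10}dn/64)$.

For a vector of signs $\eta$, the eigenvalues of $U^{1/2}\operatorname{diag}(\eta)U^{1/2}$ have modulus at most $1/\delta$ and sum of squares $\eta^{\mathrm T}(U\circ U)\eta\le n/\delta$. Hence $E\exp(u\,\eta^{\mathrm T}\beta)\le\exp(2u^2dn/\delta)$ for $0\le u\le\delta/4$. Take $u=\delta\varepsilon^{10}/32$ and sum over $\eta$. The second possibility then has probability at most $2^n\exp(-\delta\varepsilon^{20}dn/512)$.

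Since $\delta\varepsilon^{20}d=d^{3/40}$ and $\det K\le1$, these bounds prove (A3) for large $d$.

*Step 4: Fourier inversion.* For $\theta\in\mathbb R^n$, put $A=U^{1/2}\operatorname{diag}(\theta)U^{1/2}$ and $B=U^{1/2}\operatorname{diag}(\theta)Y$. Given $Y$, the characteristic function of $(|x_1|^2,\dots,|x_n|^2)$ has modulus

$$
\det(I+4A^2)^{-d/4}\exp[-2\operatorname{tr}\{B^{\mathrm T}(I+4A^2)^{-1}B\}].
$$

If $\max_i|\theta_i|\le1/b$, then $A$ has operator norm at most $1/(b\delta)=\varepsilon$. The modulus is then at most $\exp\{-d\,\theta^{\mathrm T}K_Y\theta/(1+4\varepsilon^2)\}$, where $K_Y=U\circ U+2U\circ W$. Only such $\theta$ occur in the Fourier representation of $\prod_ik_b$, so

$$
E\Big\{\prod_ik_b(|x_i|^2-d')\,\Big|\,Y\Big\}\le(1+4\varepsilon^2)^{n/2}\det(4\pi dK_Y)^{-1/2}.\tag{A4}
$$

*Step 5: comparing determinants.* We show that, on $\mathcal B$,

$$
\log\det K\le\log\det K_Y+Cn\varepsilon.\tag{A5}
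$$

Put $U_1=(H+\delta_1I)^{-1}$ and $V_1=G-U_1$, so that $tI/2\preceq U_1\preceq U$. Define

$$
K_1=U_1\circ U_1+2U_1\circ V_1,\qquad K_2=U_1\circ U_1+2U_1\circ(U-U_1+W).
$$

Then $K=K_1+V_1\circ V_1$ and $K_2\preceq K_Y$. Both $K_1$ and $K_2$ are at least $t^2I/4$.

First compare $K$ with $K_1$. Let $m_i'=(V_1)_{ii}^{1/2}\le1$ and $F_{ij}=(V_1)_{ij}^2/(m_i'm_j')$. Lemma A1(c) gives $\operatorname{tr}(HF)\le2\operatorname{tr}(HV_1)\le2\delta_1n$. Since $V_1\circ V_1=\operatorname{diag}(m')F\operatorname{diag}(m')$,

$$
\log\frac{\det K}{\det K_1}\le\log\det(I+4t^{-2}F)\le\log\det(I+\varepsilon G)+\frac{4\operatorname{tr}(HF)}{t^2\varepsilon}\le9n\varepsilon.
$$

The middle inequality is the tangent bound for $\log\det$ at $I+\varepsilon G$, whose inverse is at most $I$ and at most $H/\varepsilon$.

Next compare $K_1$ with $K_2$. Writing $\|\cdot\|_*$ for the trace norm, the tangent bound at $K_2$ gives

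$$
\log\frac{\det K_1}{\det K_2}\le8t^{-2}\|U_1\circ(V-W)\|_*.
$$

The matrix $U_1\circ(\bar m\bar m^{\mathrm T}-W)$ has nonnegative entries. Its trace norm is at most their sum, which is

$$
\bar m^{\mathrm T}U_1\bar m-\operatorname{tr}(U_1W)\le\operatorname{tr}\{(\delta_1^{-1}I-U_1)W\}\le\delta_1^{-2}\operatorname{tr}(HW)\le4\varepsilon^5n.
$$

In the same way, $\|U_1\circ(mm^{\mathrm T}-V)\|_*\le\varepsilon^5n$. Finally, $(U_1)_{ii}\le1$ implies $\|U_1\circ aa'^{\mathrm T}\|_*\le|a||a'|$ for all vectors $a,a'$, so

$$
\|U_1\circ(\bar m\bar m^{\mathrm T}-mm^{\mathrm T})\|_*\le|\bar m-m|(|\bar m|+|m|)\le3\varepsilon^5n.
$$

As $t^{-2}\varepsilon^5=\varepsilon$, this proves (A5). Combining (A2)–(A5) gives $R(G)\le Cn\varepsilon$. ∎

### A·5. *Proof of Proposition 3: lower bound*

Now $G$ is again an arbitrary attractive correlation matrix. We construct a trial matrix for Lemma A2, with parameters

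$$
M=\lceil1/\varepsilon\rceil,\qquad\delta=\varepsilon^2,\qquad\rho=\varepsilon^7.
$$

*Step 1: a product estimate.* Call a family $f=(f_1,\dots,f_n)$ of random vectors *regular* if, for each $s\ge1$,

$$
\|f_i\|_{L^s}\le C_s,\qquad\|f_i-f_j\|_{L^s}\le C_s\sigma_{ij}
$$

whenever $d\ge d_s$, where $C_s$ and $d_s$ depend only on $s$. Only finitely many values of $s$ will be needed.

Sums, products and lengths of regular families are regular. By Lemma A1(a), a regular family satisfies $E\|f\|_D^2\le Cn$. If $f$ is scalar and both $f$ and $v$ are regular, then

$$
E\|fv\|_D^2\le C(n\,E\|f\|_D^2)^{1/2}.\tag{A6}
$$

To see this, use $|f_iv_i-f_jv_j|\le|f_i-f_j||v_j|+|f_i||v_i-v_j|$ and $E(a^2a'^2)\le\|a\|_{L^2}\|a\|_{L^6}\|a'\|_{L^6}^2$. They bound the left-hand side of (A6) by

$$
C\sum_i(1+e_i)\|f_i\|_{L^2}+C\sum_{i<j}w_{ij}\sigma_{ij}\|f_i-f_j\|_{L^2}.
$$

The Cauchy–Schwarz inequality and Lemma A1(a) complete the argument.

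*Step 2: one block.* Put

$$
U=(H+\delta D)^{-1},\qquad V=G-U,\qquad \bar K=U\circ U+2U\circ V.
$$

Then $\operatorname{tr}(HV)=\delta\operatorname{tr}(DU)\le2\delta n$. Also $\frac12D^{-1}\preceq U\preceq\delta^{-1}D^{-1}$ and $U\circ G\preceq\bar K\preceq2U\circ G$. Lemma A1(b) and the identity $K=\bar K+V\circ V$ give

$$
\tfrac14D^{-1}\preceq\bar K\preceq12\delta^{-1}D^{-1},\qquad\bar K\preceq K.\tag{A7}
$$

Let $q$ be an integer within $1$ of $d/M$. Let $\Xi$ and $Y$ be independent $n\times q$ matrices with independent $\mathcal N_n(0,U)$ and $\mathcal N_n(0,V)$ columns. Since $U,V\preceq G$, both $q^{-1/2}\Xi$ and $q^{-1/2}Y$ are regular. Write $V_{ij}=m_im_jc_{ij}$ with $m_i=V_{ii}^{1/2}>0$, and define

$$
\varphi(v)=(q^{1/2}/|v|-1)v,\qquad\Delta_i=m_i\varphi(y_i/m_i),\qquad X'=\Xi+Y+\Delta.
$$

The correction $\Delta$ fixes the lengths of the long-range part, since $|y_i+\Delta_i|^2=qm_i^2$.

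For standard normal $q$-vectors $v,v'$ with correlation $c$,

$$
\|\varphi(v)\|_{L^s}\le C_s,\qquad\|\varphi(v)-\varphi(v')\|_{L^s}\le C_s(1-c)^{1/2}.\tag{A8}
$$

The first bound holds because $|\varphi(v)|=\big|q^{1/2}-|v|\big|$. For the second, join $v$ to $v'$ by $v_\theta=v\cos\theta+v^*\sin\theta$ for $0\le\theta\le\arccos c$, with $v^*$ an independent copy of $v$. The derivative of $\varphi(v_\theta)$ has length at most

$$
\big|q^{1/2}/|v_\theta|-1\big|\,|\dot v_\theta|+|v_\theta^{\mathrm T}\dot v_\theta|/|v_\theta|.
$$

This has bounded moments, because $v_\theta$ and $\dot v_\theta$ are independent standard normal vectors.

The inequality $V\preceq G$ gives $(m_i-m_j)^2+2m_im_j(1-c_{ij})\le\sigma_{ij}^2$. With (A8), this shows that $\Delta$ is regular. Applying Lemma A1(c) to both $E(\Delta\Delta^{\mathrm T})$ and $V$, and using (A8), gives

$$
E\|\Delta\|_H^2\le C\operatorname{tr}(HV)\le C\delta n.
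$$

Given $Y$, the matrices $X'$ and $\Xi+Y$ are normal with the same covariance, and their means differ by $\Delta$. By convexity of relative entropy,

$$
\operatorname{KL}(X')\le\tfrac12E\|\Delta\|_{H+\delta D}^2\le C\delta n.\tag{A9}
$$

We also need negative moments. Since $U_{ii}+m_i^2=1$, for $u\ge0$,

$$
E\exp(-u|x_i'|^2)=(1+2uU_{ii})^{-q/2}\exp\Big(-\frac{uqm_i^2}{1+2uU_{ii}}\Big)\le(1+2u)^{-q/2}.\tag{A10}
$$

So the negative moments of $|x_i'|^2$ are at most those of $\chi_q^2$.

*Step 3: normal approximation within a block.* Write $(|x_i'|^2-q)/(2q)^{1/2}=S_i'=S_i^0+S_i^1$, where

$$
S_i^0=\frac{|\xi_i|^2-qU_{ii}+2y_i^{\mathrm T}\xi_i}{(2q)^{1/2}},\qquad S_i^1=\frac{2\Delta_i^{\mathrm T}\xi_i}{(2q)^{1/2}}.
$$

The family $S^0$ is a normalized sum of independent centred regular families, so it is regular by the Marcinkiewicz–Zygmund inequality. The family $S^1$ is regular as a product. Moreover,

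$$
E\|S^1\|_D^2=2q^{-1}E\|\Delta\|_{D\circ U}^2\le Cn/q.
$$

We use the following result (Ledoux et al., 2015, Proposition 3.1). Suppose that a centred random vector $T$ and a random matrix $\tau$ satisfy $E\{Tf(T)\}=E\{\tau\nabla f(T)\}$ for all smooth test functions $f$. Then $T$ can be coupled with a standard normal vector $Z$ so that $E|T-Z|^2\le E\|\tau-I\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

Gaussian integration by parts in $\Xi$ shows that $S^0$ satisfies this identity with

$$
\tau_{ij}=q^{-1}U_{ij}(\xi_i+2y_i)^{\mathrm T}(\xi_j+y_j),\qquad E\tau=\bar K.
$$

The matrix $\tau$ is an average of $q$ independent terms, each obtained by evaluating a bilinear form $Q$ at $(z,z)$ for a centred normal vector $z$. By Wick's formula, $E\|Q(z,z)-EQ(z,z)\|_{\mathrm F}^2\le2E\|Q(z,z')\|_{\mathrm F}^2$, where $z'$ is an independent copy of $z$. Hence, by Lemma A1,

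$$
\begin{aligned}
E\|D^{1/2}(\tau-\bar K)D^{1/2}\|_{\mathrm F}^2&\le\frac2q\operatorname{tr}[\{D\circ(U+4V)\}\,U\,(D\circ G)\,U]\\
&\le\frac{32}q\operatorname{tr}(DUDU)\le\frac{64n}{q\delta}.
\end{aligned}
$$

Apply the cited result to $\bar K^{-1/2}S^0$ and use $\bar K^{-1}\preceq4D$. It follows that $(\Xi,Y)$ can be coupled with $Z'\sim\mathcal N_n(0,\bar K)$ so that

$$
E\|S'-Z'\|_{\bar K^{-1}}^2\le Cn/(q\delta).\tag{A11}
$$

*Step 4: coupling the blocks.* Write $d=q_1+\dots+q_M$ with $|q_a-d/M|\le1$, and put $\pi_a=q_a/d$. Let $P$ be the $M\times M$ correlation matrix with off-diagonal entries $-(1-\rho)/(M-1)$. Its eigenvalue on the constant vector is $\rho$, and its other eigenvalues equal $1+(1-\rho)/(M-1)$. Thus

$$
\log\det P\ge\log\rho+1-\rho-1/M.
$$

Draw $(Z_1,\dots,Z_M)\sim\mathcal N(0,P\otimes\bar K)$. Given these vectors, draw $M$ blocks independently, block $a$ having $q_a$ columns and the conditional law given $Z'=Z_a$ in the coupling (A11). Each block then has the marginal law of Step 2.

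Place the blocks side by side to form the $n\times d$ matrix $X=X^0+\Delta$. Here $X^0$ collects the matrices $\Xi+Y$, and $\Delta$ now collects the corrections.

The quantity $\operatorname{KL}(X)$ is the sum of the relative entropies of the blocks, plus the relative entropy of their joint law with respect to the product of its marginals. By the data-processing inequality, the latter is at most the corresponding quantity for $(Z_1,\dots,Z_M)$, namely $-\frac n2\log\det P$. With (A9), this gives

$$
\operatorname{KL}(X)\le-\tfrac n2(\log\rho+1)+Cn\varepsilon.\tag{A12}
$$

The vector $S$ of Lemma A2 is $\sum_a\pi_a^{1/2}S_a'$, where $S'_a$ belongs to block $a$. Put $Z=\sum_a\pi_a^{1/2}Z_a$. The unit vector $(\pi_a^{1/2})$ is within $M/d$ of the constant unit vector. Hence $Z\sim\mathcal N_n(0,\rho'\bar K)$ with $\rho'\le\rho+2M^2/d^2$. By (A11),

$$
E\|S-Z\|_{\bar K^{-1}}^2\le CnM^2/(d\delta)\le Cn\varepsilon^{36}.
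$$

Using (A7) and $\operatorname{tr}(D\bar K)\le3n$, we obtain

$$
E\|S\|_{\bar K^{-1}}^2\le\rho n(1+C\varepsilon),\qquad E\|S\|_D^2\le C\rho n.\tag{A13}
$$

*Step 5: the cost of rescaling.* By Minkowski's inequality over the blocks, the families $d^{-1/2}X$, $M^{-1/2}\Delta$ and $M^{-1/2}S$ are regular. Put $u=d^{1/2}\zeta$ and $\varrho_i=|x_i|/d^{1/2}$. Then

$$
u_i=-S_i\psi_i,\qquad\psi_i=\frac{2^{1/2}}{\varrho_i(1+\varrho_i)}.
$$

The negative moments of $\varrho_i$ are bounded, by (A10) and Jensen's inequality over the blocks. Also $|\psi_i-\psi_j|\le2^{1/2}|\varrho_i-\varrho_j|(\varrho_i^{-2}+\varrho_j^{-2})$. Hence $\psi$ is regular.

Apply (A6) with $f=M^{-1/2}S$ and with $v$ equal in turn to $\psi$, $d^{-1/2}\psi X$ and $M^{-1/2}\psi\Delta$. By (A13),

$$
E\|u\|_D^2+E\|\zeta X\|_D^2+M^{-1}E\|u\Delta\|_D^2\le C(M\rho)^{1/2}n\le C\varepsilon^3n.\tag{A14}
$$

Define $\lambda_i=d^{-1/2}\{(x_i^0)^{\mathrm T}(HX^0)_i-d\}$. Block $a$ contributes to $\lambda$ a centred vector with covariance matrix $\pi_a(H\circ G+I)\preceq2\pi_aD$. Therefore $E\|\lambda\|_{D^{-1}}^2\le2Mn$. We also have $E\|X^0\|_H^2=dn$ and $E\|\Delta\|_H^2\le CM\delta n$.

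Expanding the definition of $\mathcal L$ gives

$$
\begin{aligned}
\mathcal L(X)=E\Big[&u^{\mathrm T}\lambda+d^{-1/2}\langle u\Delta,X^0\rangle_H+\langle\zeta X,\Delta\rangle_H+\tfrac12\|\zeta X\|_H^2\\
&+\sum_i\{d\zeta_i-(d-2)\log(1+\zeta_i)\}\Big].
\end{aligned}
$$

Since $\log(1+\zeta_i)\ge\zeta_i/(1+\zeta_i)$, the $i$th term of the last sum is at most $|u_i||\zeta_ix_i|+2|u_i|$. Now apply the Cauchy–Schwarz inequality to each term, using (A14), $H\preceq D$ and $I\preceq D$. The result is

$$
\mathcal L(X)\le CM^{1/2}\varepsilon^{3/2}n\le Cn\varepsilon.\tag{A15}
$$

Finally take $\Omega=\rho\bar K$ in Lemma A2. By (A7), (A12), (A13) and (A15),

$$
R(G)\ge-\frac n2\log\rho+\frac n2(\log\rho+1)-\frac n2-Cn\varepsilon=-Cn\varepsilon.
$$

Together with §A·4 and Proposition 1, this proves Proposition 3. ∎
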